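# When Analog Training Scales: Sharp Laws for Open-Loop Pulsing and Weight-Gradient Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory computing (AIMC) trains a model on the devices that store its weights. Recent simulations with digital weight gradients and open-loop writes found nearly the same scaling exponent as digital training, although the devices stayed fixed while the model grew. We determine when this must happen for linear models with $N$ weights and $n$ samples.

We give an open-loop rule that uses one device per weight and $O(\log n)$ pulses per device. The devices may be binary, noisy, asymmetric, history-dependent and uncalibrated. For every regression problem with normalized features, the rule attains the bias–variance bound of ridge regression, up to logarithms, for penalties down to $1/\min(n,N)$. No programming method can improve on the limit set by $N$.

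For a power-law token model with exponents $a$ and $b$, the risk floor is $N^{-(b-1)}$ digitally, $N^{-(b-1)/a}$ on AIMC with digital weight gradients, and $N^{-(b-1)/(a+1)}$ with in-array rank updates on soft-bounds devices. When $n\propto N$, digital weight gradients preserve the optimal digital exponent and rank updates lose it.

## 1 Introduction

Much of the energy spent on training goes into fetching weights. AIMC avoids this cost by storing weights as conductances and computing inner products inside the memory array. In exchange, it offers a bounded range, few distinguishable states, noisy reads, and writes whose effect depends on polarity and state.

Wu et al. (2026a) recently simulated analog training of Transformers with up to 123M parameters. They compute the weight gradient (W-grad) digitally and program the array without verifying the writes. At 20 tokens per parameter, they fit $L\propto N^{-0.231}$ for analog training and $L\propto N^{-0.238}$ for digital training. They regard these fits as preliminary. They also leave it to experiment whether the feedback supplied by later gradients is enough to correct open-loop writes.

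Two effects could make the curves separate. Asymmetric devices turn gradient noise into systematic drift. Also, the relative error of each stored weight stays constant while the target loss falls. This leads to the question:

> **Q)** *With devices and converters held fixed, when does analog training have the same scaling exponent as digital training?*

**Our contributions.** We answer Q for linear models, up to logarithmic factors.

- **C1) Open-loop training on general devices.** Under a single drift inequality for the devices, randomized pulsing attains the SGD rate on smooth convex losses. The error floor depends on the average curvature per weight. It vanishes as the model grows at fixed Hessian trace and weight norm (Theorem 1).
- **C2) A scaling law for every regression problem.** The hardware costs as much as a ridge penalty of size $1/N$. We prove an upper bound for one-pass open-loop training and a matching limit for all programming methods (Theorem 2).
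- **C3) Digital W-grad improves the exponent.** In-array rank updates multiply that penalty by the square of a cancellation factor, whatever controller drives them (Theorem 4). This gives exact exponents and a polynomial separation (Theorem 5).

### 1.1 AIMC Device and Converter Model

The logical weights are $W=sw$, where $w\in[-1,1]^N$ holds the signed conductances and $s$ is the mapping scale. We write $R=s\sqrt N$ for the largest representable norm.

**Pulsed updates.** Each device has a state, which determines its conductance and may record its entire pulse history. The state changes only when the device is pulsed. Given the past, pulsed devices move independently, according to laws that depend on their own state and the polarity. These laws may differ between devices.

**Assumption 1 (Drift).** There are $\delta,\rho\in(0,1]$ with the following property. For every device, state and polarity $\epsilon\in\{\pm1\}$, the conductance increment $\zeta$ satisfies
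$$q_\epsilon:=\epsilon\,\mathbb E\zeta\ \ge\ \delta(\rho-\epsilon w).\tag{1}$$

It is enough that pulses never move the conductance backwards on average, and move it forwards by at least $2\delta$ on average while $\epsilon w\le\rho$. Equality in (1) is the *soft-bounds* model, which includes stochastic binary devices. No smoothness or symmetric point is required. We write $v$ for a uniform bound on $\mathbb E\zeta^2$. Since $|\zeta|\le2$, we have $|q_\epsilon|\le2$ and may take $v\le4$.

**Noisy reads and converters.** A read with input $x$ returns $\hat y=\langle x,W\rangle+\xi$.

**Assumption 2 (Reads).** There are $\nu_0\in(0,1]$ and $\nu<\infty$ such that, given the past and the current sample,
$$\mathbb E\xi=0,\qquad \nu_0s^2\|x\|_2^2\le\mathbb E\xi^2\le\nu s^2N\|x\|_\infty^2 .$$

Independent bounded read noise in each cell gives the lower bound. The upper bound also accommodates max-aligned DACs and one full-range ADC per tile of fixed size, both with stochastic rounding. Any fixed resolution is allowed, including one bit.

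### 1.2 Related Work

In-array rank updates were proposed by Gokmen and Vlasov (2016), and digital accumulation with pulsed transfer by Nandakumar et al. (2020). Wu et al. (2024) proved that asymmetry gives Analog SGD an asymptotic error. Wu et al. (2026b) remove this error using a second array, a known symmetric point and positive Lipschitz responses. Li et al. (2025) treat finite granularity by adding tiles. These analyses fix the objective, whereas we let the model grow on fixed hardware.

Digital scaling laws have been derived for token models (Hutter, 2021) and random features (Lin et al., 2024; Paquette et al., 2024). Zhang et al. (2026) and Wang and Mahoney (2026) add quantization. The latter is the closest scaling result: it finds that rounding the features can be harmless when training time is proportional to width. Its weights are real numbers that receive the requested updates exactly. Here the writes themselves are biased and unknown, and our lower bounds range over algorithms.

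Several of our ideas have precedents. Helwegen et al. (2019) flip binary weights using momentum. Bonnans et al. (2022) obtain an $O(1/N)$ gap for a randomized Frank–Wolfe method with exact gradients and exact writes. Our potential is modelled on the Lyapunov function for Lion of Chen et al. (2024). The new step is to weight it by the unknown device response and to pay for changes in that response with a leak. We also use streaming variance reduction (Frostig et al., 2015) and random sampling of zonotopes (Bourgain et al., 1989). The rank-update bound is related to memory limits for bounded synapses (Fusi and Abbott, 2007).

## 2 Open-Loop Co-Design for Mixed-Signal AIMC Systems

We keep the analog–digital partition of Wu et al. (2026a) and change the transfer rule.

**Digital W-grad and leaky buffer.** Start with $H_0=0$ and arbitrary device states. Given a stochastic gradient $g_t$ at $W_t$, set
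$$H_{t+1/2}=H_t-\eta g_t,\qquad H_{t+1}=(1-\gamma)H_{t+1/2}.\tag{2}$$

**Randomized transfer.** Between these two operations, each device $i$ independently receives one pulse of polarity $\operatorname{sgn}H_{t+1/2,i}$ with probability
$$p\,\min\{1,|H_{t+1/2,i}|/s\}.\tag{3}$$
For a run of $n$ steps we take
$$p=\frac{2\log n}{\delta n},\qquad \gamma=\frac{32p}{\delta\rho}.$$
Throughout, $n$ exceeds a constant depending on $\delta$ and $\rho$, so that $\gamma\le1/2$. No individual conductance is ever read. Each device receives at most $2\delta^{-1}\log n$ pulses in expectation over the whole run.

### 2.1 Why Is Training-Level Feedback Enough?

**Theorem 1 (Open-loop convergence).** *Let Assumption 1 hold. Let $L$ be convex and twice differentiable, with $\nabla^2L\preceq A$. Fix $U$ with $\|U\|_\infty\le\rho s/2$. Suppose that, for some $G,B\ge0$ and given the past,*
$$\mathbb Eg_t=\nabla L(W_t),\qquad \mathbb E\|g_t\|_2^2\le G^2+B\,(L(W_t)-L(U)).$$
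*If $6B\eta\le\delta$ and $\eta\|A\|\le1$, then the last iterate of (2)–(3) satisfies*
$$\mathbb EL(W_n)-L(U)\le\frac{(L(W_0)-L(U))_+}{n}+\frac{140}{\delta^3\rho}\,\frac{R^2\log n}{\eta n}+\frac{6\eta G^2}{\delta}+\frac v\delta\,\frac{R^2\operatorname{tr}A}{N}.$$

The proof is in Appendix B. The two middle terms have the form of the usual SGD bound. The last term is the hardware floor. For squared or logistic loss on unit-norm features, $\operatorname{tr}A\le1$, so the floor is $O(R^2/N)$ even on binary devices.

The rule works because a device changes its response only when it is pulsed, and the buffer forgets faster than pulses arrive. On the time scale of the buffer, each device therefore behaves like a fixed nonlinearity.

Some symmetry breaking is necessary. Take $L(W)=(\sum_iW_i)^2/(2N)$, exact gradients, and noiseless binary devices that all start in the same state. A deterministic threshold rule that treats coordinates alike keeps the devices equal. Its loss is $R^2/2$ for every $n$ and $N$, although $L(0)=0$.

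### 2.2 Weight mapping and the attainable risk

Samples $(x,y)$ are independent and identically distributed, with $x\in\mathbb R^N$ and $\|x\|_2=1$. The label is a square-integrable target $f\not\equiv0$ plus noise. Given $(x,f)$, the noise has mean zero and variance at most $\sigma^2$. The target need not be linear in $x$, or even determined by $x$. Put $\Sigma=\mathbb E\,xx^{\mathsf T}$ and
$$\mathcal E(W)=\mathbb E(\langle x,W\rangle-f)^2,\qquad
\mathcal K(T)=\min_U\Big\{\mathcal E(U)+\frac{\|U\|_2^2}{T}\Big\},\qquad
d(T)=\operatorname{tr}\big[\Sigma(\Sigma+T^{-1}I)^{-1}\big].$$
Thus $\mathcal K(T)+\sigma^2d(T)/n$ is the familiar bias–variance bound for ridge regression with penalty $1/T$.

The trained model is evaluated on the array. Its risk is $\mathcal R=\mathbb E(\hat y-f)^2$, averaged over training, a fresh sample and the read noise.

**Mapping.** Let $N\ge4$ be a power of two. We multiply the features by a fixed rotation $O$, the product of the normalized Hadamard matrix and a random diagonal sign matrix (Ailon and Chazelle, 2009). This leaves $\mathcal K$ and $d$ unchanged and spreads the ridge solution evenly over the devices. A single mapping scale, of order $\sqrt{T\mathcal K(T)/N}$ up to logarithms, then covers that solution. Write $\ell=\log(2nN)$.

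**Theorem 2 (Analog scaling law).** *Let Assumptions 1 and 2 hold, and let $1\le T\le\min(n,N)$. There is a constant $C$, depending only on the hardware constants, for which the following hold.*

*(a) For suitable $s$ and $\eta$, rule (2)–(3) with $g_t=x_t(\hat y_t-y_t)$ has*
$$\mathcal R\le C\big(\ell^2\mathcal K(T)+\sigma^2T/n\big).$$

*(b) A staged version of the rule has*
$$\mathcal R\le \ell^{C}\big(\mathcal K(T)+\sigma^2d(T)/n\big).$$
*It is one-pass and open-loop. It uses one device per weight, one mapping scale, two digital buffers, and $O(\log n)$ expected pulses per device.*

*(c) Every method of choosing the rotation, the mapping scale and the conductances has*
$$\mathcal R\ge\nu_0\,\mathcal K(N).$$

The proof is in Appendix C. Part (c) is elementary, but it covers unlimited digital training followed by perfect write-and-verify. With noiseless labels, part (a) shows that $N$ open-loop steps come within a factor $O(\log^2N)$ of that ideal on every problem.

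The bound can also be compared directly with a digital learning curve, without any spectral assumption.

**Corollary 3 (Transfer of learning curves).** *Run digital SGD from zero with any deterministic step sizes in $[0,\bar\eta]$, where $1/n\le\bar\eta\le1$. Let $D_t$ be the expected value of $\mathcal E$ after $t$ steps. Then rule (2)–(3), suitably tuned, has*
$$\mathcal R\le C\ell^2\Big(1+\frac nN\Big)\frac1n\sum_{t<n}D_t+C\bar\eta\sigma^2 .$$

Suppose that $\sigma=0$ and $D_t=O((t+1)^{-\alpha})$ for $t<n$, with $\alpha<1$. Analog training then inherits the exponent $\alpha$ whenever the number of tokens per parameter is bounded.

### 2.3 The cost of analog weight-gradient accumulation

Suppose the inputs to the array lie in a set $\mathcal X\subseteq\{\pm N^{-1/2}\}^N$. A *rank-update scheme* runs $n$ cycles. In cycle $t$, a controller selects $x_t\in\mathcal X$, a sign $\epsilon_t$ and a probability $p_t$. Each device $i$ then independently receives, with probability $p_t$, a pulse of polarity $\epsilon_t\operatorname{sgn}x_{t,i}$.

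This class contains stochastic-pulse Analog SGD with any schedule and batch size. We also allow the controller to know the data distribution, observe all conductances, and choose $s$ at the end.

Define
$$\|U\|_{\mathcal X}=\inf\Big\{\sum_j|c_j|:\ U=\sum_jc_jx_j,\ x_j\in\mathcal X\Big\}.$$
The ratio $\kappa(U)=\|U\|_{\mathcal X}/\|U\|_2$ measures the least cancellation with which per-sample contributions can sum to $U$. It is a vector version of the cancellation factor of Wu et al. (2026a).

**Theorem 4 (Cancellation barrier).** *Let Assumption 2 hold, and let the devices satisfy (1) with equality. Suppose the initial conductances are independent and centered. Then every rank-update scheme has*
$$\mathcal R\ge\frac{c}{\log^2(2n)}\,\inf_U\Big\{\mathcal E(U)+\frac{\|U\|_{\mathcal X}^2}{N}\Big\},$$
*where $c>0$ depends only on $\delta$ and $\nu_0$.*

The proof is in Appendix D. Compared with Theorem 2, rank updates reduce the effective number of devices from $N$ to $N/\kappa(U)^2$.

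## 3 Scaling Exponents of Analog In-Memory Training

Fix $a>1$, $1<b<a+1$ and $\sigma\ge0$. Token $k\in\{1,2,\dots\}$ occurs with probability $P_k\propto k^{-a}$. Its target is $f_k=\pm k^{(a-b)/2}$, and risks are averaged over independent uniform signs. Labels carry $\mathcal N(0,\sigma^2)$ noise. Token $k$ reaches the array as the dense embedding $Oe_{\min(k,N)}\in\{\pm N^{-1/2}\}^N$, where $e_k$ is a standard basis vector. Put
$$\alpha=\frac{b-1}{a}\ \text{ if }\sigma=0,\qquad \alpha=\frac{b-1}{\max(a,b)}\ \text{ if }\sigma>0 .$$
A tilde hides powers of $\ell$.

**Theorem 5 (Exact exponents).** *In this model:*

*(a) Every learner, digital or analog, has risk $\Omega(n^{-\alpha})$.*

*(b) On any hardware satisfying Assumptions 1 and 2, the smallest attainable risk is*
$$\widetilde\Theta\big(n^{-\alpha}+N^{-(b-1)/a}\big).$$
*One-pass open-loop training with digital W-grad attains it.*

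*(c) Under the hypotheses of Theorem 4, every rank-update scheme has risk $\widetilde\Omega(N^{-(b-1)/(a+1)})$. A controller that is told the targets attains this order in $N^{1/(a+1)}$ cycles.*

The proof is in Appendix E. The table summarizes the result, up to logarithms and for polynomially many cycles.

| Training | Floor set by $N$ | Best risk at $n\asymp N$ |
|---|---|---|
| Digital | $N^{-(b-1)}$ | $N^{-\alpha}$ |
| AIMC, digital W-grad | $N^{-(b-1)/a}$ | $N^{-\alpha}$ |
| AIMC, rank updates | $N^{-(b-1)/(a+1)}$ | at least $N^{-(b-1)/(a+1)}$ |

**Proportional scaling.** Under the Chinchilla rule $n\asymp N$ (Hoffmann et al., 2022), digital W-grad preserves the optimal exponent on every admissible device. Rank updates lose it throughout the parameter range, because $\alpha>(b-1)/(a+1)$.

**Longer training.** For $\sigma=0$, digital table lookup has risk $O(n^{-\alpha}+N^{1-b})$. Along $n=N^u$, the best analog and digital exponents therefore agree exactly when $u\le1$. The proportional protocol lies on this boundary, so agreement under it does not predict agreement for heavily overtrained models.

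## 4 Conclusion, Limitations, and Future Work

For linear models, coarse, asymmetric and unverified writes cost only logarithmic factors beyond the limit already imposed by noisy reads. That limit preserves the digital exponent when tokens and parameters grow in proportion. Accumulating gradients by rank updates can impose a polynomially worse limit.

**Limitations.** The results do not cover Transformer feature learning or the exact AdamW recipe of Wu et al. (2026a). The regression results have one output; with several independent outputs, $N$ is the fan-in. We assume non-volatile devices and unbiased converters. The lower bounds in $N$ use read noise at evaluation. Theorem 4 concerns sign inputs and soft-bounds devices, and it excludes schemes that transfer between arrays. Constants and logarithms are not optimized.

**Future Work.** The main open question is whether the same boundary in tokens per parameter governs models that learn their features.

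# Supplementary Material

## A Notation

Unmarked vector norms are Euclidean. The symbols $\lesssim$ and $C$ denote bounds and constants that depend only on the hardware constants, and in Appendix E also on $a,b,\sigma$.

For regression we use $L=\mathcal E/2$. Its Hessian is $\Sigma$, with $\|\Sigma\|\le\operatorname{tr}\Sigma=1$. Jensen's inequality and the triangle inequality in $L^2$ give
$$\|\nabla L(W)\|^2\le\mathcal E(W),\qquad
\big|\sqrt{\mathcal E(W)}-\sqrt{\mathcal E(W')}\big|\le\|\Sigma^{1/2}(W-W')\|\le\sqrt{\mathcal E(W)}+\sqrt{\mathcal E(W')}.\tag{4}$$

We use two standard inequalities for independent uniform signs $\varepsilon_i$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

- *Symmetrization.* For independent random functions $Y_i$, we have $\mathbb E\sup|\sum_i(Y_i-\mathbb EY_i)|^2\le4\,\mathbb E\sup|\sum_i\varepsilon_iY_i|^2$.
- *Contraction.* For bounded $\mathcal T\subset\mathbb R^N$ and 1-Lipschitz $\chi_i$ with $\chi_i(0)=0$, we have $\mathbb E\sup_{t\in\mathcal T}|\sum_i\varepsilon_i\chi_i(t_i)|^2\le4\,\mathbb E\sup_{t\in\mathcal T}|\sum_i\varepsilon_it_i|^2$.

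## B Convergence of Open-Loop Pulsing

### B.1 A response-weighted potential

Let $c(h)$ denote $h$ clipped to $[-1,1]$, and let $\phi(h)=\int_0^hc$. Consider one device in a fixed state and a number $|u|\le\rho/2$. Define
$$\bar q(h)=q_{\operatorname{sgn}h}\,c(h),\qquad \psi(h)=q_{\operatorname{sgn}h}\,\phi(h)-\delta(u-w)h,$$
both equal to zero at $h=0$. If the buffer entry is $sh$, rule (3) changes the conductance by $p\,\bar q(h)$ on average.

**Lemma 6.** *The function $\bar q$ is 2-Lipschitz, and $\psi'=\bar q-\delta(u-w)$. For all $h$ and all $0<\gamma\le1/2$,*
$$|\psi(h)|\le4|h|,\qquad \psi(h)\ge-1,\qquad \psi((1-\gamma)h)\le\psi(h)-\tfrac12\gamma\delta\rho|h|+\gamma .$$

*Proof.* The first two claims, and the bound $|\psi'|\le4$, follow from the definitions and $|q_\pm|\le2$. Let $\epsilon=\operatorname{sgn}h$ and $m=q_\epsilon-\delta\epsilon(u-w)$. By (1), $m\ge\delta(\rho-\epsilon u)\ge\delta\rho/2$. Since $0\le|h|-\phi(h)\le1/2$,
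$$\psi(h)=m|h|-q_\epsilon(|h|-\phi(h))\ge-1.$$
For $\tau\in[1/2,1]$ we have $|h|(1-\tau|h|)_+\le1/(4\tau)\le1/2$. Hence
$$h\,\psi'(\tau h)=m|h|-q_\epsilon|h|(1-\tau|h|)_+\ge\tfrac12\delta\rho|h|-1 .$$
Integrating over $\tau\in[1-\gamma,1]$ gives the last inequality. ∎

### B.2 Proof of Theorem 1

Put $u=U/s$, $h_t=H_t/s$ and $h'=h_t-\eta g_t/s$. Let $\Psi_t(h)=\sum_i\psi_{t,i}(h_i)$, where $\psi_{t,i}$ is formed from $u_i$ and the state of device $i$ at time $t$. Define the vector $\bar q_t(h)$ coordinatewise in the same way. Set
$$X_t=\mathbb EL(W_t)-L(U),\qquad Y_t=\frac{ps^2}{\eta}\,\mathbb E\Psi_t(h_t),\qquad \omega=p(\delta-3\eta B)\in[p\delta/2,\,p].$$

**Accumulation.** Because $\nabla\Psi_t$ is 2-Lipschitz,
$$\frac{ps^2}{\eta}\big(\Psi_t(h')-\Psi_t(h_t)\big)\le-ps\langle\bar q_t(h_t),g_t\rangle+p\delta\langle U-W_t,g_t\rangle+p\eta\|g_t\|^2 .$$
Write $I_t=ps\,\mathbb E\langle\bar q_t(h_t),\nabla L(W_t)\rangle$. Unbiasedness and convexity give
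$$\frac{ps^2}{\eta}\,\mathbb E\Psi_t(h')\le Y_t-I_t-p\delta X_t+p\eta\,\mathbb E\|g_t\|^2.\tag{5}$$

**Effect of the pulses on the loss.** Condition on the past and on $g_t$. The coordinates of $\zeta=w_{t+1}-w_t$ are then independent, with $\mathbb E\zeta=p\,\bar q_t(h')$ and $\mathbb E\zeta_i^2\le pv$. Thus
$$\mathbb E\,\zeta^{\mathsf T}A\zeta\le4p^2N\|A\|+pv\operatorname{tr}A.$$
The Lipschitz bound on $\bar q$ gives
$$ps\,\langle\nabla L(W_t),\bar q_t(h')-\bar q_t(h_t)\rangle\le2p\eta\,\|\nabla L(W_t)\|\,\|g_t\| .$$
By Jensen's inequality, the right side has expectation at most $2p\eta\,\mathbb E\|g_t\|^2$. Taylor's theorem therefore yields
$$X_{t+1}\le X_t+I_t+2p\eta\,\mathbb E\|g_t\|^2+2p^2R^2\|A\|+\tfrac12pvs^2\operatorname{tr}A.\tag{6}$$

**Effect of the pulses and the leak on the potential.** The function $\psi_{t,i}$ changes only if device $i$ is pulsed, which has probability at most $p$. Its old and new values at $h_i'$ are both at most $4|h_i'|$ in absolute value. Hence
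$$\mathbb E\Psi_{t+1}(h')\le\mathbb E\Psi_t(h')+8p\,\mathbb E\|h'\|_1 .$$
Now apply the last inequality of Lemma 6 in the new states. Since $\gamma\delta\rho/2=16p$,
$$\mathbb E\Psi_{t+1}(h_{t+1})\le\mathbb E\Psi_t(h')-8p\,\mathbb E\|h'\|_1+\gamma N .$$
We also have $\Psi_{t+1}(h_{t+1})\le4\|h'\|_1$ and $\omega/(1-\omega)\le2p$. The negative term can therefore absorb $\frac{\omega}{1-\omega}\mathbb E\Psi_{t+1}(h_{t+1})$, and
$$\frac{Y_{t+1}}{1-\omega}\le\frac{ps^2}{\eta}\,\mathbb E\Psi_t(h')+\frac{p\gamma R^2}{\eta}.\tag{7}$$

**Contraction.** Add (5), (6) and (7). The term $I_t$, which contains the unknown responses, cancels. Put $Z_t=X_t+Y_t/(1-\omega)$ and use $\mathbb E\|g_t\|^2\le G^2+BX_t$. This gives
$$Z_{t+1}\le(1-\omega)Z_t+pQ,\qquad Q=3\eta G^2+2pR^2\|A\|+\tfrac12vs^2\operatorname{tr}A+\frac{\gamma R^2}{\eta}.$$
We have $Z_0=X_0$, $(1-\omega)^n\le1/n$ and $p/\omega\le2/\delta$. The bound $\psi\ge-1$ gives $X_n\le Z_n+2pR^2/\eta$. Therefore
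$$X_n\le\frac{(X_0)_+}{n}+\frac{2Q}{\delta}+\frac{2pR^2}{\eta}.$$
Since $\|A\|\le1/\eta$, the total coefficient of $R^2/\eta$ is at most
$$\frac{4p}{\delta}+\frac{2\gamma}{\delta}+2p\le\frac{70p}{\delta^2\rho}=\frac{140\log n}{\delta^3\rho\,n}.$$
This proves the theorem. ∎

## C Upper and Lower Bounds for Regression

### C.1 Random groups of devices

The staged rule trains disjoint groups of devices in turn. The next lemma shows that a random group can imitate any setting of the whole array, at a proportionally smaller amplitude. For $S\subseteq[N]$, put
$$\mathcal Z_S=\{\Sigma^{1/2}w:\ w\in[-1,1]^N,\ \operatorname{supp}w\subseteq S\},\qquad \mathcal Z=\mathcal Z_{[N]}.$$

**Lemma 7.** *Let $S$ contain each index independently with probability $\theta$. The Hausdorff distance $\Delta$ between $\mathcal Z_S$ and $\theta\mathcal Z$ satisfies $\mathbb E\Delta^2\le16$.*

*Proof.* Let $\varphi_i=\Sigma^{1/2}e_i$. The Hausdorff distance between compact convex sets is the largest difference of their support functions on the unit ball. Thus
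$$\Delta=\sup_{\|z\|\le1}\Big|\sum_i(\mathbf 1_{i\in S}-\theta)\,|\langle\varphi_i,z\rangle|\Big| .$$
Symmetrize, and then apply contraction given $S$ with $\chi_i(t)=\mathbf 1_{i\in S}|t|$. The result is
$$\mathbb E\Delta^2\le16\,\mathbb E\Big\|\sum_i\varepsilon_i\varphi_i\Big\|^2=16\operatorname{tr}\Sigma=16.\qquad∎$$

### C.2 Proof of Theorem 2

**Lower bound (c).** Every programmed vector has $\|W\|^2\le Ns^2$. Given $W$ and $s$, the risk is therefore at least
$$\mathcal E(W)+\nu_0s^2\ge\nu_0\big(\mathcal E(W)+\|W\|^2/N\big)\ge\nu_0\mathcal K(N).$$

**Choice of the mapping.** Work in rotated coordinates, and let $U$ attain $\mathcal K(T)$. Then $\mathcal E(U)\le\mathcal K(T)$ and $\|U\|^2\le T\mathcal K(T)$. For a number $\theta_1\in(0,1]$ specified below, choose $s$ so that
$$R^2=8\ell\,T\mathcal K(T)/(\rho\theta_1)^2 .$$
Any upper bound on $\mathcal K(T)$ may replace it, both here and in the conclusions of (a) and (b).

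For each fixed $z$, Hoeffding's inequality gives
$$\Pr(\|Oz\|_\infty>t\|z\|)\le2Ne^{-Nt^2/2}.$$
This has two consequences.

- The event $\mathcal G=\{\|U\|_\infty\le\rho\theta_1s/2\}$ has probability at least $1-1/n$.
- Put $r=\nu s^2N\,\mathbb E_x\|x\|_\infty^2$, which depends on $O$. Then $\mathbb Er\lesssim\ell s^2\le\ell R^2/T$.

The number $r$ bounds the mean squared noise of a read, including a read with some inputs set to zero.

By (4), we always have $\mathcal E(W)\le2\mathcal E(U)+8R^2$. The complement of $\mathcal G$ and the final read therefore contribute $O(\mathcal K(T)+\ell R^2/T)$ to $\mathcal R$. It remains to bound the expected final value of $\mathcal E$ on $\mathcal G$.

**Plain rule (a).** Take $\theta_1=1$ and $\eta=\delta T/(12n)$, and condition on $O$. We have
$$\mathbb E\|g_t\|^2\le\mathcal E(W_t)+\sigma^2+r$$
given the past. So Theorem 1 applies with $A=\Sigma$, $B=2$ and $G^2=\mathcal E(U)+\sigma^2+r$. Since $T\le\min(n,N)$, it gives
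$$\mathbb E[\mathcal E(W_n)\mid O]\lesssim\mathcal E(U)+\ell R^2/T+\sigma^2T/n+r .$$
Averaging over $O$ proves (a).

**The staged rule.** Let $J=\lceil\log_2\log_2n\rceil$ and $n'=\lfloor n/(2J)\rfloor$. Put $\theta_j=\theta_1(1+2/\rho)^{j-1}$, normalized so that $\sum_{j\le J}\theta_j=1$. Then $\theta_1\ge\ell^{-C}$, so $R^2\le\ell^CT\mathcal K(T)$. Summing the geometric series gives
$$\tfrac12\rho\theta_1+\sum_{i<j}\theta_i=\tfrac12\rho\theta_j .\tag{8}$$
Assign each device independently to one of the groups $S_1,\dots,S_J$, with these probabilities. A set of groups is read by setting all other inputs to zero.

At stage $j$, let $V$ be the logical weights of the earlier groups, extended by zero. These groups receive no further pulses. Let $W$ denote the weights of group $j$, and let $\hat y_V$ and $\hat y_W$ be the corresponding reads. The stage has two parts.

1. Average $x(y-\hat y_V)$ over $n'$ fresh samples, and store the result as $\hat c$.
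2. Run (2)–(3) on group $j$ for $n'$ further samples, with $p$ and $\gamma$ set for $n'$ steps. Use the restriction of $g=x\hat y_W-\hat c$ to $S_j$, and the step size $\eta_j=(\delta/96)\,n^{-2^{-j}}$.

**A comparator inside the group.** Let $\Delta_i$ be the distance in Lemma 7 for $S_i$. On $\mathcal G$, (8) shows that $\Sigma^{1/2}(U-V)/s$ lies within $\sum_{i<j}\Delta_i$ of $\frac12\rho\theta_j\mathcal Z$. It therefore lies within $\sum_{i\le j}\Delta_i$ of $\frac12\rho\mathcal Z_{S_j}$. So there is a vector $U_j$, supported on $S_j$, with $\|U_j\|_\infty\le\rho s/2$ and
$$\mathcal E(V+U_j)\le2\mathcal E(U)+2s^2\Big(\sum_{i\le J}\Delta_i\Big)^2.\tag{9}$$
By Lemma 7, the right side has expectation at most $2\mathcal K(T)+32J^2s^2\le\ell^C\mathcal K(T)$.

**Analysis of one stage.** Put $z=\hat c+\nabla L(V)$, which has mean zero given the earlier stages. The second part of the stage uses unbiased gradients of the convex function
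$$\Gamma(W)=L(V+W)-L(V+U_j)-\langle z,W-U_j\rangle .$$
Let $\mu=n/(\eta_jn'T)$. Then $\mu\ge1/(\eta_jn')$ and $\mu\ge1/T\ge1/N$. Define
$$\|z\|_*^2=z^{\mathsf T}(\Sigma+\mu I)^{-1}z,\qquad F=\mathcal E(V+U_j)+\mu R^2+2\|z\|_*^2 .$$
By Young's inequality, (4), and $\|W-U_j\|\le2R$,
$$|\langle z,W-U_j\rangle|\le2\|z\|_*^2+\tfrac18\big(2\mathcal E(V+W)+2\mathcal E(V+U_j)+4\mu R^2\big).$$
Hence
$$\tfrac14\mathcal E(V+W)-F\le\Gamma(W)\le\mathcal E(V+W)+F\le3F+8R^2.\tag{10}$$

Split $g$ into its mean and its fluctuation, and use (4) and (10):
$$\begin{aligned}
\mathbb E\|g\|^2&\le\|\nabla L(V+W)-z\|^2+W^{\mathsf T}\Sigma W+r\\
&\le4\mathcal E(V+W)+2\|z\|^2+2\mathcal E(V)+r\\
&\le16\,\Gamma(W)+\big(16F+2\|z\|^2+2\mathcal E(V)+r\big).
\end{aligned}$$
Apply Theorem 1 to $\Gamma$ with $B=16$, conditionally on everything before the second part of the stage. Together with (10), it gives, for the final $W$,
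$$\mathbb E\,\mathcal E(V+W)\lesssim F+\ell\mu R^2+\eta_j\big(\|z\|^2+\mathcal E(V)\big)+r.\tag{11}$$

It remains to average over $z$. The quantity $x^{\mathsf T}(\Sigma+\mu I)^{-1}x$ is at most $1/\mu\le\eta_jn'$, and its mean is $d(1/\mu)\le d(T)$. Therefore, given the earlier stages,
$$\mathbb E\|z\|_*^2\le\frac{\sigma^2d(T)}{n'}+\eta_j\big(\mathcal E(V)+r\big),\qquad
\mathbb E\|z\|^2\le\frac{\sigma^2+\mathcal E(V)+r}{n'}.\tag{12}$$

**Combining the stages (b).** Let $E_j$ be the expectation of $\mathbf 1_{\mathcal G}\,\mathcal E$ for the weights of the first $j$ groups after stage $j$. Let $\Lambda=\mathcal K(T)+\sigma^2d(T)/n$, and note that $d(T)\ge1/2$. Equations (9), (11) and (12) give
$$E_j\le C\,n^{-2^{-j}}E_{j-1}+\ell^C\,n^{2^{-j}}\Lambda .$$
Thus $\widetilde E_j=n^{-2^{-j}}E_j$ satisfies $\widetilde E_j\le C\widetilde E_{j-1}+\ell^C\Lambda$.

By (4), $\mathcal E(0)\le2T\mathcal K(T)$, so $\widetilde E_0\le2\Lambda$. Since $C^J$ is bounded by a power of $\ell$ and $n^{2^{-J}}\le2$, we obtain $E_J\le\ell^{C}\Lambda$ after enlarging $C$. This proves (b). ∎

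### C.3 Proof of Corollary 3

Let $\lambda_k$ be the eigenvalues of $\Sigma$. Let $\tau_k^2$ be $\lambda_k$ times the squared $k$-th eigencoordinate of a minimizer of $\mathcal E$. Minimizing coordinatewise gives
$$\mathcal K(T)=\min\mathcal E+\sum_k\frac{\tau_k^2}{1+T\lambda_k}.$$
The mean SGD iterate follows gradient descent on $L$. By Jensen's inequality,
$$D_t\ge\min\mathcal E+\sum_k\tau_k^2(1-\bar\eta\lambda_k)^{2t}.$$
For $u\in[0,1]$, the inequality $(1-u)^n\le(1+nu)^{-1}$ implies $n^{-1}\sum_{t<n}(1-u)^t\ge(1+nu)^{-1}$. Apply this with $u=1-(1-\bar\eta\lambda_k)^2\le2\bar\eta\lambda_k$ to get
$$\mathcal K(\bar\eta n)\le\frac2n\sum_{t<n}D_t .$$
Now use Theorem 2(a) with $T=\min(\bar\eta n,N)$. For this choice, $\mathcal K(T)\le(1+n/N)\,\mathcal K(\bar\eta n)$ and $T/n\le\bar\eta$. ∎

## D Proof of Theorem 4

**Signal and noise.** Put $\beta_t=\delta p_t\in[0,1]$. Given the past and the controller's choice,
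$$\mathbb Ew_{t+1}=(1-\beta_t)w_t+\beta_t\rho\,\epsilon_t\sqrt N\,x_t .$$
Define $S_0=0$ and $S_{t+1}=(1-\beta_t)S_t+\beta_t\rho\,\epsilon_t\sqrt N\,x_t$. Each step is a convex combination, so $\|S_t\|_{\mathcal X}\le\sqrt N$.

The remainder $M_t=w_t-S_t$ satisfies $M_{t+1}=(1-\beta_t)M_t+\chi_t$. Conditionally, the coordinates of $\chi_t$ are independent, centered and bounded by 2. Their variances are at most $4p_t$.

**The controller cannot steer the noise.** Fix a unit vector $x$, and put $X_t=\langle x,M_t\rangle$. For $|u|\le2$ we have $e^u\le1+u+2u^2$. Hence, conditionally, $\mathbb Ee^{\langle x,\chi_t\rangle}\le e^{8\beta_t/\delta}$. By convexity of the exponential,
$$\mathbb E[e^{X_{t+1}}\mid\text{past and choice}]\le\exp\big((1-\beta_t)X_t+\beta_t\cdot8/\delta\big)\le e^{X_t}+e^{8/\delta}.$$
Hoeffding's lemma gives $\mathbb Ee^{X_0}\le e^{1/2}$. Applying the same argument to $-x$ yields
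$$\mathbb Ee^{|X_n|}\le2(n+1)e^{8/\delta}.$$
Integrating the resulting tail bound gives $\mathbb EX_n^2\lesssim\log^2(2n)$. Average over an independent input $x$ and apply Markov's inequality. With probability at least $1/2$,
$$M_n^{\mathsf T}\Sigma M_n\le C\log^2(2n).$$

**Comparison.** Put $U=sS_n$, so that $\|U\|_{\mathcal X}^2/N\le s^2$. On the event above, (4) gives
$$\mathcal E(U)+\frac{\|U\|_{\mathcal X}^2}{N}\le2\mathcal E(W_n)+2s^2M_n^{\mathsf T}\Sigma M_n+s^2\lesssim\log^2(2n)\,\big(\mathcal E(W_n)+\nu_0s^2\big).$$
The last factor is nonnegative and has expectation at most $\mathcal R$. ∎

## E Proof of Theorem 5

Throughout, $P_kf_k^2\asymp k^{-b}$ and $P_k\le k^{-a}$.

**(a)** Fix $k$ and all the other signs. Let $\mathbb P_\pm$ be the laws of the training data under the two signs of $f_k$. For every prediction $t$,
$$\tfrac12\big[(t-f_k)^2+(t+f_k)^2\big]\ge f_k^2.$$
The average error on token $k$ is therefore at least $f_k^2\,(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-))$.

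The laws differ only when token $k$ is sampled. Hence $\mathrm{TV}\le nP_k\le1/2$ for $k\ge(2n)^{1/a}$.

If $\sigma>0$, their Kullback–Leibler divergence is $2nP_kf_k^2/\sigma^2$. Pinsker's inequality then gives $\mathrm{TV}\le1/2$ also for $k\ge(4n/\sigma^2)^{1/b}$.

Summing $P_kf_k^2/2$ over the larger of the available ranges gives $\Omega(n^{-\alpha})$.

**(b)** Work in unrotated coordinates. For $1\le T\le N$, let $m=\lfloor T^{1/a}\rfloor<N$ and $U=\sum_{k\le m}f_ke_k$. Then $\mathcal E(U)\lesssim m^{1-b}$ and $\|U\|^2\lesssim m^{a-b+1}$. Hence
$$\mathcal K(T)\lesssim T^{-(b-1)/a},\qquad d(T)\le1+\sum_k\min(1,TP_k)\lesssim T^{1/a}.$$
Apply Theorem 2(b). Take $T=\min(n,N)$ if $\sigma=0$, and $T=\min(n^{a/\max(a,b)},N)$ otherwise. In the second case,
$$d(T)/n\lesssim n^{1/\max(a,b)-1}\le n^{-\alpha}.$$
This proves the upper bound.

Coordinatewise minimization gives
$$\mathcal K(N)\ge\sum_{k<N}\frac{P_kf_k^2}{1+NP_k}\gtrsim\frac1N\sum_{k\le N^{1/a}}k^{a-b}\gtrsim N^{-(b-1)/a}.$$
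Theorem 2(c) and part (a) now give the lower bound.

**(c)** Here $\|U\|_{\mathcal X}$ is the $\ell_1$ norm in unrotated coordinates. Let $m=\lfloor N^{1/(a+1)}\rfloor$, so that $2m\le N$. Put
$$F=\sum_{m\le k<2m}|f_k|\asymp m^{1+(a-b)/2}.$$

- If $\|U\|_1\ge F/2$, then $\|U\|_1^2/N\gtrsim m^{1-b}$.
- Otherwise $\sum_{m\le k<2m}|U_k-f_k|\ge F/2$. The Cauchy–Schwarz inequality gives $\mathcal E(U)\gtrsim m^{-a}F^2/m\asymp m^{1-b}$.

Theorem 4, applied for each choice of signs, proves the lower bound.

For attainment, put $F_t=\sum_{k\le t}|f_k|$. In cycle $t\le m$, present token $t$ with sign $\operatorname{sgn}f_t$ and
$$\beta_t=\frac{|f_t|}{F_m/\delta+F_t}\le\delta.$$
In the notation of Appendix D, induction gives
$$(F_m/\delta+F_t)\,S_t=\rho\sqrt N\sum_{k\le t}f_k\,Oe_k .$$
Take $s=(1+1/\delta)F_m/(\rho\sqrt N)$. Then $sS_m$ fits the first $m$ tokens exactly and predicts zero on the others. By Appendix D, write and read noise add $O(s^2\ell^2)$. Since $s^2\lesssim m^{2+a-b}/N\le m^{1-b}$, the risk is $\widetilde O(N^{-(b-1)/(a+1)})$. ∎

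**Digital benchmarks used in Section 3.** The best real weights err only on the tokens $k\ge N$, which share one embedding. Their average risk is
$$\sum_{k\ge N}P_kf_k^2\Big(1-\frac{P_k}{\sum_{j\ge N}P_j}\Big)\asymp N^{1-b}.$$
For $\sigma=0$, store each observed target with $k<N$ and predict zero otherwise. This has risk at most
$$\sum_k\frac{P_kf_k^2}{1+nP_k}+\sum_{k\ge N}P_kf_k^2\lesssim n^{-(b-1)/a}+N^{1-b}.$$
Finally, a digital learner can simulate the rule in part (b). Together with part (a), this gives the digital optimum $\widetilde\Theta(N^{-\alpha})$ at $n\asymp N$.
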